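# On Relatively Smooth Optimization over Riemannian Manifolds without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider composite minimization over an embedded submanifold when the differentiable term is smooth relative to a reference function. He, Li, Jiang, Ma and Zhang (2025) proved an $\mathcal O(\epsilon^{-2})$ bound for complete manifolds and compact sublevel sets, with a constant that depends on curvature and on gradient bounds over the sublevel set. Under two-sided relative smoothness, we show that $\mathcal O(\Delta/(L\lambda\epsilon^2))$ gradient evaluations suffice on every closed submanifold and on the fixed-rank manifold, for any finite convex regularizer. Here $\Delta$ is the initial gap, $L$ the relative smoothness constant and $\lambda$ the strong convexity modulus of the reference function. The hidden constant is absolute for self-concordant reference functions and depends only on the degree for polynomial ones. For $h(x)=\frac1p\|x\|^p+\frac12\|x\|^2$ and a uniform retraction bound, we also determine the optimal number of local manifold operations: $\Theta(\epsilon^{-\max\{2,(p+1)/(p-1)\}})$ for the criterion of He et al., and $\Theta(\epsilon^{-(p+1)})$ for the norm of the Riemannian gradient. The lower bounds hold for randomized algorithms, and they show that two-sided smoothness cannot be dropped from the first result.

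## 1 Introduction

This paper concerns the problem
$$
\min\ F(x)=f(x)+g(x)\qquad\text{s.t.}\quad x\in\mathcal M\cap\mathcal D. \tag{1.1}
$$
Here $\mathcal M\subseteq\mathbb R^n$ is a smooth embedded submanifold, $\mathcal D$ is an open convex set (often $\mathbb R^n$), $f$ is continuously differentiable on $\mathcal D$, and $g:\mathbb R^n\to\mathbb R$ is convex. The regularity of $f$ is measured against a convex function $h$, as in Bauschke et al. (2017) and Lu et al. (2018).

**Definition 1.1 (Relative smoothness).** The function $f$ is *$L$-smooth relative to $h$* if $Lh-f$ is convex on $\mathcal D$. The smoothness is *two-sided* if $Lh+f$ is convex as well. We write $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

He et al. (2025) brought this notion to problem (1.1), with $\mathcal D=\mathbb R^n$. Their method computes
$$
v(x)=\operatorname*{argmin}_{v\in\mathcal T_x\mathcal M}\ \langle\nabla f(x),v\rangle+LD_h(x+v,x)+g(x+v) \tag{1.2}
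$$
and retracts along it. Their main theorem (Theorem 3.1) gives $\|v(x)\|\le\epsilon$ within $\mathcal O(\epsilon^{-2})$ iterations. It requires that $h$ be strongly convex, $g$ be Lipschitz, $\mathcal M$ be complete and the initial sublevel set be compact.

The hidden constant contains a retraction constant multiplied by the maxima of $\|\nabla f\|$ and $\|\nabla h\|$ over a compact set. Relative smoothness is meant to avoid quantities of this kind. We ask what the complexity is when they are unavailable.

### 1.1 Motivating examples

The following problems lie outside that theorem and are covered here. The first and third come from He et al. (2025).

**Low-rank Poisson matrix completion.** One minimizes $\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij}\log X_{ij})$, possibly with a convex penalty, over matrices of rank $r$ whose observed entries are positive. Two-sided smoothness holds with $L=\max\{1,\max Y_{ij}\}$ and $h(X)=\frac12\|X\|^2-\sum_\Omega\log X_{ij}$. The manifold is not complete, its curvature is in general unbounded, and $h$ is not finite everywhere.

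**Factorizations with an orthonormal factor.** The function $\sum_{\Omega}((UB)_{ij}-Y_{ij})^2$, with $U^\top U=I$ and $B$ free, is a quartic polynomial on a noncompact manifold. It is two-sided smooth relative to $\frac14\|\cdot\|^4+\frac12\|\cdot\|^2$, but its sublevel sets can be unbounded.

**Barriers on the sphere.** Problems on the positive part of the unit sphere lead to $h(x)=\frac12\|x\|^2-\sum_i\log x_i$, whose gradient is unbounded on the feasible set.

### 1.2 Related works

**Optimization over Riemannian manifolds.** Subproblem (1.2) extends that of Chen et al. (2020). The analysis of Huang and Wei (2022) uses a compact sublevel set. He, Liu, Qian and Pan (2025) allow closed submanifolds but assume bounded iterates. The recent results of N. Zhang (2026) and Si et al. (2026) concern compact manifolds. Majorization–minimization on manifolds is analyzed by Li et al. (2023). For smooth objectives, the difficulties caused by rank deficiency are described by Levin et al. (2023).

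**Relatively smooth optimization.** The closest precedent for a bound without geometric constants is Bolte et al. (2018). They bound the Bregman distance between consecutive iterates, provided each model is minimized *globally* over the nonconvex feasible set. Our methods use convex subproblems together with retractions or Euclidean projections, and they control (1.2) itself. Reusing one gradient for many cheaper steps is the idea of gradient sliding (Lan, 2016).

In flat space, J. Zhang (2024) showed that a short Bregman step need not mean a small gradient, and obtained the exponent $p$ for Bregman gradient methods with reference functions of degree $p$. That paper and Qiu et al. (2026) impose regularity conditions on $\nabla^2h$. Our Definition 2.2 has a similar purpose, and it also resembles the symmetry coefficient of Bauschke et al. (2017). Our lower bounds are built on the hard function of Carmon et al. (2020).

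### 1.3 Main contributions

In Section 3 we give a retraction-based method. For two-sided smoothness and a broad class of reference functions, it reaches $\|v(x)\|\le\epsilon$ on every closed submanifold with at most
$$
2+\frac{32\beta\Delta}{L\lambda\epsilon^2}
$$
gradient evaluations, where $\beta$ depends only on $h$ (Theorem 3.1). Under the hypotheses of He et al. (2025) alone, it retains their $\mathcal O(\epsilon^{-2})$ bound on all operations. On spheres and other boundaries of convex sets, the number of convex subproblems is also free of geometric constants (Proposition 3.1).

In Section 4 we give a projection-based method with the same gradient bound up to a factor of two. It accepts nonsmooth $g$ and applies to the fixed-rank manifold with no lower bound on singular values (Theorem 4.1).

For $h_p(x)=\frac1p\|x\|^p+\frac12\|x\|^2$, $p\ge2$, Theorems 3.2 and 5.1 give the following optimal dimension-free orders under Assumption 3.1.

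| Criterion | Gradients, two-sided smoothness | Gradients, one-sided smoothness | Tangent spaces and retractions |
|---|---|---|---|
| $\lVert v(x)\rVert\le\epsilon$ | $\epsilon^{-2}$ | $\epsilon^{-\max\{2,\frac{p+1}{p-1}\}}$ | $\epsilon^{-\max\{2,\frac{p+1}{p-1}\}}$ |
| $\lVert\operatorname{grad}f(x)\rVert\le\epsilon$ (for $g=0$) | $\epsilon^{-p}$ | $\epsilon^{-(p+1)}$ | $\epsilon^{-(p+1)}$ |

In particular, a uniform $\mathcal O(\epsilon^{-2})$ bound on all operations for the criterion of He et al. holds exactly when $p\ge3$. This includes their quartic reference function.

## 2 Preliminaries

We write $\mathcal P_x$ for the orthogonal projection onto $\mathcal T_x\mathcal M$, and $\operatorname{grad}f(x)=\mathcal P_x\nabla f(x)$. We set $\omega(x)=1+\|x\|$.

A retraction is a smooth map $\operatorname{Retr}:\mathcal T\mathcal M\to\mathcal M$ with $\operatorname{Retr}(y,\xi)=y+\xi+o(\|\xi\|)$. By Taylor's theorem, each compact subset of $\mathcal M$ has a constant $\kappa\ge2$ such that, for $y$ in that subset,
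$$
\|\operatorname{Retr}(y,\xi)-y-\xi\|\le\kappa\|\xi\|^2\qquad\text{whenever }\xi\in\mathcal T_y\mathcal M,\ \|\xi\|\le1/\kappa. \tag{2.1}
$$

The next assumption is in force throughout.

**Assumption 2.1.** The function $h$ is continuously differentiable and $\lambda$-strongly convex on $\mathcal D$, and tends to $+\infty$ at every boundary point of $\mathcal D$. The function $\phi=Lh-f$ is convex. The initial point $x_0\in\mathcal M\cap\mathcal D$ has a finite gap $\Delta=F(x_0)-F^*$, where $F^*=\inf_{\mathcal M\cap\mathcal D}F$.

Let $\mathcal L=\{x\in\mathcal M\cap\mathcal D:F(x)\le F(x_0)\}$. The model at $x\in\mathcal D$ is
$$
m_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+LD_h(y,x)+g(y)=F(y)+D_\phi(y,x), \tag{2.2}
$$
extended by $+\infty$ outside $\mathcal D$. It is $L\lambda$-strongly convex, and its sublevel sets are compact subsets of $\mathcal D$. Moreover $m_x\ge F$ and $m_x(x)=F(x)$.

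For $y\in\mathcal M\cap\mathcal D$ define
$$
w_x(y)=\operatorname*{argmin}_{w\in\mathcal T_y\mathcal M}m_x(y+w),\qquad \delta_x(y)=m_x(y)-m_x(y+w_x(y)).
$$
Computing these quantities is a *tangent subproblem*, and the only information about $f$ it needs is $\nabla f(x)$. Note that $v(x)=w_x(x)$. We abbreviate $\delta(x)=\delta_x(x)$.

**Definition 2.1 (He et al., 2025).** A feasible point $x$ is an *$\epsilon$-approximate Riemannian stationary point* if $\|v(x)\|\le\epsilon$.

The optimality condition of (1.2) provides $s\in\partial g(x+v(x))$ with
$$
\mathcal P_x(\nabla f(x)+s)=-L\,\mathcal P_x\big(\nabla h(x+v(x))-\nabla h(x)\big). \tag{2.3}
$$
Since $\partial g$ is locally bounded and has a closed graph, every feasible limit $\bar x$ of such points as $\epsilon\to0$ satisfies $0\in\mathcal P_{\bar x}(\nabla f(\bar x)+\partial g(\bar x))$.

**Lemma 2.1.** *Let $w=w_x(y)$ and $s\in[0,1]$. Then $m_x(y)-m_x(y+sw)\ge LD_h(y,y+sw)$. In particular, $\delta_x(y)\ge\frac{L\lambda}2\|w\|^2$.*

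**Proof.** Take $s>0$, and put $M(t)=m_x(y+tw)$ and $H(t)=h(y+tw)$. The function $M$ is nonincreasing on $[0,1]$, so the left derivative of the convex function $M-LH$ at $s$ is at most $-LH'(s)$. Hence
$$
M(0)-LH(0)\ge M(s)-LH(s)+sLH'(s),
$$
which is the claim. ∎

Our condition on $h$ compares a short backward step with a full forward step.

**Definition 2.2 (Balanced reference function).** Let $\beta\ge1$ and $\nu\in(0,\infty]$. We call $h$ *$(\beta,\nu)$-balanced* if, whenever $y,y+u\in\mathcal D$, $D_h(y,y+u)\le\nu$ and $0\le\theta\le\frac14$, we have $y-\theta u\in\mathcal D$ and
$$
D_h(y-\theta u,y)\le\beta\theta^2D_h(y,y+u).
$$

**Proposition 2.1.**

1. *Convex quadratics are $(1,\infty)$-balanced. Convex polynomials of degree at most $p$ are $(\beta,\infty)$-balanced with $\beta$ depending only on $p$.*
2. *For real $p\ge2$, $h_p$ is $(\beta,\infty)$-balanced with $\beta$ depending only on $p$. Also, for some $c_p>0$,*
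$$
D_{h_p}(y,y+u)\ge\tfrac{c_p}2\,\omega(y)^{p-2}\|u\|^2. \tag{2.4}
$$
3. *Standard self-concordant functions are $(8,\frac18)$-balanced.*

**Proof.** With $q(t)=\langle\nabla^2h(y+tu)u,u\rangle\ge0$, Taylor's formula gives
$$
D_h(y,y+u)=\int_0^1tq(t)\,dt,\qquad D_h(y-\theta u,y)\le\frac{\theta^2}2\max_{[-1/4,0]}q.
$$

(1) For a quadratic, $q$ is constant. In general $q$ is a polynomial of degree at most $p-2$. On this finite-dimensional space, $\int_0^1t|q(t)|\,dt$ and $\max_{[-1/4,0]}|q|$ are equivalent norms.

(2) The eigenvalues of $\nabla^2h_p(x)$ lie between $1+\|x\|^{p-2}$ and $(p-1)(1+\|x\|^{p-2})$. Let $M=\max\{\|y\|,\|u\|\}$. We have $\|y+tu\|\ge M/4$ on $[0,\frac14]$ if $\|y\|\ge\|u\|/2$, and on $[\frac34,1]$ otherwise. So the integral is bounded below, and the maximum is bounded above, by positive $p$-dependent multiples of $(1+M)^{p-2}\|u\|^2$. Both assertions follow.

(3) Let $\rho=\sqrt{q(0)}$. Lemma A.1 gives $D_h(y,y+u)\ge\rho^2/(2(1+\rho)^2)$. If the left side is at most $\frac18$, then $\rho\le1$, and so $\rho^2\le8D_h(y,y+u)$. Lemma A.1 now gives $y-\theta u\in\mathcal D$ and $\max_{[-1/4,0]}q\le\frac{16}9\rho^2$. Thus $\beta=8$ suffices. ∎

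Both barriers in Section 1.1 are standard self-concordant. All three examples therefore satisfy the following assumption whenever the smoothness is two-sided. We invoke it only where stated.

**Assumption 2.2.** The function $Lh+f$ is convex, and $h$ is $(\beta,\nu)$-balanced.

## 3 Retraction-Based Method with Gradient Reuse

Curvature may force short steps on $\mathcal M$, but a short step does not make the last gradient useless. We therefore keep the model fixed until it is nearly stationary on the manifold. The tolerance $\tau$ may depend on the point; it is constant except in Theorem 3.2.

**Algorithm 1.** Input: $x_0$ and a positive function $\tau$. For $t=0,1,\dots$:

1. Evaluate $\nabla f(x_t)$. If $\delta(x_t)\le\tau(x_t)$, return $x_t$.
2. Set $y=x_t$. While $\delta_{x_t}(y)>\tau(y)/4$, perform an *inner step*:
   - Set $w=w_{x_t}(y)$ and $\alpha=\min\{1,1/(2\|w\|)\}$.
   - Halve $\alpha$ until $y^+=\operatorname{Retr}(y,\alpha w)$ satisfies
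   $$
   \|y^+-y\|\le2\alpha\|w\|,\qquad m_{x_t}(y^+)\le m_{x_t}(y)-\tfrac\alpha2\delta_{x_t}(y). \tag{3.1}
   $$
   - Replace $y$ by $y^+$.
3. Set $x_{t+1}=y$.

The first lemma transfers stationarity from an old model to the current one. It involves no property of $\mathcal M$ and no bound on any gradient.

**Lemma 3.1.** *Suppose Assumption 2.2 holds. For $x\in\mathcal D$ and $y\in\mathcal M\cap\mathcal D$,*
$$
\min\{\delta(y),L\nu\}\le2\delta_x(y)+8\beta D_\phi(y,x).
$$

**Proof.** Let $\bar\delta$ be the left side. By continuity, there is $u=sv(y)$ with $s\in[0,1]$ and $m_y(y)-m_y(y+u)=\bar\delta$. Lemma 2.1 gives $LD_h(y,y+u)\le\bar\delta\le L\nu$.

By (2.2), $m_x-m_y$ is affine on $\mathcal D$, with gradient $b=\nabla\phi(y)-\nabla\phi(x)$. Since $u$ is tangent at $y$,
$$
\bar\delta=m_x(y)-m_x(y+u)+\langle b,u\rangle\le\delta_x(y)+\langle b,u\rangle.
$$

For any $e$ with $y-e\in\mathcal D$, convexity of $\phi$ and the three-point identity give
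$$
0\le D_\phi(y-e,x)=D_\phi(y-e,y)+D_\phi(y,x)-\langle b,e\rangle. \tag{3.2}
$$
We also have $D_\phi\le2LD_h$, because $2Lh-\phi=Lh+f$ is convex. Taking $e=\theta u$ with $\theta=1/(4\beta)$ yields
$$
\langle b,u\rangle\le2L\beta\theta D_h(y,y+u)+\theta^{-1}D_\phi(y,x)\le\tfrac12\bar\delta+4\beta D_\phi(y,x).
$$
Substituting this into the bound on $\bar\delta$ proves the lemma. ∎

Next we estimate the progress of an inner step.

**Lemma 3.2.** *Consider an inner step from $y$, and write $m=m_{x_t}$, $\delta=\delta_{x_t}(y)$ and $\tau=\tau(y)$. Suppose that (2.1) holds at $y$, that $0<\varrho\le1/\kappa\le\frac12$, that $m$ is finite and $\Lambda$-Lipschitz on $\overline{\mathbb B}(y,2\varrho)$, and that $\delta\ge\frac\mu2\|w\|^2$. Then*
$$
m(y)-m(y^+)\ge\frac1{64}\min\Big\{\tau,\ \varrho\sqrt{\mu\tau},\ \frac{\mu\tau}{\kappa\Lambda}\Big\}, \tag{3.3}
$$
$$
m(y)-m(y^+)\ge\frac{\sqrt{\mu\tau}}{12}\,\|y^+-y\|. \tag{3.4}
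$$
*The step uses at most $2+\log_2\max\{1/(2\varrho),4\kappa\Lambda/\mu\}$ retractions.*

**Proof.** Let $\bar\alpha=\min\{1,\varrho/\|w\|,\mu/(4\kappa\Lambda)\}$. For $\alpha\le\bar\alpha$,
$$
\|y^+-y-\alpha w\|\le\kappa\alpha^2\|w\|^2\le\alpha\|w\|.
$$
This gives the first test in (3.1) and places $y^+$ and $y+\alpha w$ in $\overline{\mathbb B}(y,2\varrho)$. By convexity,
$$
m(y^+)\le m(y+\alpha w)+\kappa\Lambda\alpha^2\|w\|^2\le m(y)-\alpha\delta+\tfrac{\alpha\mu}4\|w\|^2\le m(y)-\tfrac\alpha2\delta.
$$

The initial stepsize is at least $\bar\alpha$, so the accepted one is at least $\bar\alpha/2$. The ratio of the initial stepsize to $\bar\alpha$ is at most $\max\{1/(2\varrho),4\kappa\Lambda/\mu\}$, which bounds the number of trials.

Finally, $\delta>\tau/4$ and $\delta/\|w\|\ge\sqrt{\mu\delta/2}\ge\sqrt{\mu\tau/8}$. The decrease is at least $\alpha\delta/2$. Inserting $\alpha\ge\bar\alpha/2$ gives (3.3), and inserting $\alpha\ge\|y^+-y\|/(2\|w\|)$ gives (3.4). ∎

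**Theorem 3.1.** *Run Algorithm 1 with $\tau=L\lambda\epsilon^2/2$.*

1. *Suppose Assumption 2.2 holds, $\lambda\epsilon^2<2\nu$, and $\mathcal L$ is relatively closed in $\mathcal D$, as is the case whenever $\mathcal M$ is closed. Then the algorithm stops after finitely many operations and returns an $\epsilon$-approximate Riemannian stationary point. The number of gradient evaluations is at most*
$$
2+\frac{32\beta\Delta}{L\lambda\epsilon^2}.
$$
2. *Suppose instead that $\mathcal L$ is compact. Then, without Assumption 2.2, such a point is returned after $\mathcal O(\epsilon^{-2})$ gradient evaluations, tangent subproblems and retractions.*

**Proof.** By Lemma 2.1, a returned point satisfies $\|v\|\le\epsilon$. By (2.2),
$$
F(x_t)-F(x_{t+1})=\big[m_{x_t}(x_t)-m_{x_t}(x_{t+1})\big]+D_\phi(x_{t+1},x_t). \tag{3.5}
$$
Both terms are nonnegative, and every inner iterate satisfies
$$
F^*\le F(y)\le m_{x_t}(y)\le F(x_t)\le F(x_0). \tag{3.6}
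$$
Consequently, the model decreases of all inner steps sum to at most $\Delta$, and so do the terms $D_\phi(x_{t+1},x_t)$.

(1) For fixed $t$, the inner iterates lie in $\mathcal L\cap\{m_{x_t}\le F(x_t)\}$, a compact subset of $\mathcal M\cap\mathcal D$. On this set, Lemma 3.2 applies with uniform $\kappa,\varrho,\Lambda$ and $\mu=L\lambda$. Hence each inner loop is finite.

Suppose $x_{t+1}$ is not returned. Then $\min\{\delta(x_{t+1}),L\nu\}>\tau$, while $\delta_{x_t}(x_{t+1})\le\tau/4$. Lemma 3.1 gives
$$
D_\phi(x_{t+1},x_t)>\frac{\tau(x_{t+1})}{16\beta}. \tag{3.7}
$$
This happens at most $16\beta\Delta/\tau$ times. The initial and the returned point account for two further gradients.

(2) All $x_t$ and all inner iterates lie in $\mathcal L$. Since $\partial m_x=L\nabla h+\partial g-\nabla\phi(x)$, the constants in Lemma 3.2 can be chosen independently of $t$ and $\epsilon$. By (3.3), there are $\mathcal O(\epsilon^{-2})$ inner steps, each using a bounded number of retractions. Every outer iteration except the last contains an inner step, so the other counts follow. ∎

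**Remark 3.1.** Part 2 recovers the complexity bound of He et al. (2025, Theorem 3.1) under weaker hypotheses. The bound in part 1 does not depend on the dimension, the manifold or the retraction, and it depends on $g$ only through $\Delta$.

Part 1 does not count inner steps. Counting them requires quantitative information about the manifold, but not compactness.

**Assumption 3.1.** We have $\mathcal D=\mathbb R^n$ and $h=h_p$ with $p\ge2$. Inequality (2.1) holds on all of $\mathcal M$ with one $\kappa\ge2$. For some $G$,
$$
\|\nabla f(x)\|+\|s\|\le G\,\omega(x)^{p-1}\qquad\text{for all }x\in\mathbb R^n,\ s\in\partial g(x).
$$

The retraction condition holds, for example, on the product of a compact manifold and a Euclidean space. The growth of $\nabla f$ is automatic under two-sided smoothness, since $\nabla f$ is then Lipschitz on each ball with constant $L\sup\|\nabla^2h_p\|$.

For $a\in[0,p-2]$ and $0<\epsilon\le1$, consider the criterion
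$$
\omega(x)^a\|v(x)\|\le\epsilon. \tag{3.8}
$$
For $a=0$ this is Definition 2.1. By (2.3), criterion (3.8) implies
$$
\|\mathcal P_x(\nabla f(x)+s)\|\le C_pL\epsilon\,\omega(x)^{p-2-a}\qquad\text{for some }s\in\partial g(x+v(x)), \tag{3.9}
$$
with $C_p$ depending only on $p$. Thus $a=p-2$ controls the unscaled stationarity residual.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Put $R_\epsilon=\epsilon^{-1/(p-1-a)}$ and*
$$
\tau(x)=\tfrac12c_pL\epsilon^2\omega(x)^{p-2-2a}.
$$
*Algorithm 1 returns a point satisfying (3.8) after $\mathcal O(\epsilon^{-2}+R_\epsilon^{p+1})$ tangent subproblems and gradient evaluations, with $\mathcal O(\log(2/\epsilon))$ retractions per inner step. If the smoothness is two-sided, it uses only $\mathcal O(\epsilon^{-2}+R_\epsilon^p)$ gradient evaluations. The constants depend only on $p,L,G,\kappa,\Delta$ and $\|x_0\|$.*

**Proof.** The symbols $\lesssim$ and $\gtrsim$ hide constants of the stated kind. By Lemma 2.1 and (2.4), we may use $\mu=c_pL\omega(y)^{p-2}$ at a point $y$. In particular, the stopping test implies (3.8).

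*Step 1: the Lipschitz constant.* Let $y$ be an inner iterate. By (2.2) and (3.6), $D_\phi(y,x_t)\le\Delta$. Identity (3.2) uses only convexity of $\phi$. Applied to unit vectors $e$, it gives
$$
\|\nabla\phi(y)-\nabla\phi(x_t)\|\le\Delta+\max_{\|e\|=1}D_\phi(y-e,y)\lesssim\omega(y)^{p-1},
$$
because $\|\nabla\phi\|\lesssim\omega^{p-1}$. Hence $m_{x_t}$ is $\Lambda$-Lipschitz on $\overline{\mathbb B}(y,1)$ with $\Lambda\lesssim\omega(y)^{p-1}$. Lemma 3.2 applies with $\varrho=1/\kappa$. Since $\tau(y)\le\mu$, (3.3) shows that the step decreases the model by $\gtrsim\tau(y)/\omega(y)$.

*Step 2: the size of the iterates.* By (3.4), the decrease is also $\gtrsim\epsilon\,\omega(y)^{p-2-a}\|y^+-y\|$. Since $\|y^+-y\|\le1$, the mean value theorem gives
$$
\omega(y^+)^{p-1-a}-\omega(y)^{p-1-a}\lesssim\omega(y)^{p-2-a}\|y^+-y\|.
$$
The inner steps form one path from $x_0$, and their decreases sum to at most $\Delta$. Summing along this path gives $\omega(y)^{p-1-a}\lesssim1/\epsilon$. Thus $\omega(y)\lesssim R_\epsilon$ at every iterate.

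*Step 3: counting.* We have $\epsilon^2R_\epsilon^{p-2-2a}=R_\epsilon^{-p}$, and powers of $\omega$ are monotone. So, at every iterate,
$$
\tau(y)\gtrsim\min\{\epsilon^2,R_\epsilon^{-p}\},\qquad \frac{\tau(y)}{\omega(y)}\gtrsim\min\{\epsilon^2,R_\epsilon^{-p-1}\}.
$$
The second estimate and Step 1 bound the number of inner steps, and hence of subproblems and gradients. Under two-sided smoothness, (3.7) holds by Proposition 2.1(2), and the first estimate gives the smaller gradient count. Finally, $\kappa\Lambda/\mu\lesssim R_\epsilon\le1/\epsilon$, which bounds the retractions per step. ∎

**Remark 3.2.** If the constants are known, one can use the stepsize $\bar\alpha$ from the proof of Lemma 3.2 directly. Each inner step then needs one retraction, and the logarithm disappears.

On the boundary of a convex set, the cost of curvature can be avoided altogether. The device is to return to the manifold along the segment toward the unconstrained minimizer, a familiar step in reverse convex programming (Tuy, 1987).

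**Proposition 3.1.** *Suppose Assumption 2.2 holds, $\lambda\epsilon^2<2\nu$, and $\mathcal M$ is the boundary of a closed convex set $\mathcal C$ with nonempty interior. Then an $\epsilon$-approximate Riemannian stationary point can be found with the gradient bound of Theorem 3.1(1) and at most*
$$
6+\frac{104\beta\Delta}{L\lambda\epsilon^2}
$$
*convex subproblems. Each minimizes a model over $\mathbb R^n$, over $\mathcal C$, or over a tangent hyperplane, and is followed by at most one intersection of a segment with $\mathcal M$.*

**Proof.** Take $\tau=L\lambda\epsilon^2/2$. In step 2 of Algorithm 1, first compute $z=\operatorname{argmin}m$, where $m=m_{x_t}$.

If $z\notin\operatorname{int}\mathcal C$, set $x_{t+1}=\operatorname{argmin}_{\mathcal C}m$. This point lies on $\mathcal M$, since an interior minimizer would equal $z$. We have $\delta_{x_t}(x_{t+1})=0$. Otherwise, a curve in $\mathcal M$ with initial velocity $w_{x_t}(x_{t+1})$ would decrease the locally Lipschitz function $m$.

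If $z\in\operatorname{int}\mathcal C$, run the inner loop, taking $y^+$ to be a point of $\mathcal M$ on the segment $[z,y+w]$. Such a point exists because $y+\mathcal T_y\mathcal M$ supports $\mathcal C$. Convexity gives
$$
m(y^+)\le m(y+w)=m(y)-\delta_{x_t}(y)<m(y)-\tau/4.
$$

In both cases (3.5)–(3.7) remain valid. There are at most $4\Delta/\tau$ inner steps and $2+16\beta\Delta/\tau$ outer iterations. Each outer iteration needs at most three subproblems beyond one per inner step. The total is at most $6+52\beta\Delta/\tau$. ∎

## 4 Projection-Based Method with Gradient Reuse

On the fixed-rank manifold, retraction steps can approach a matrix of lower rank, where the constant in (2.1) blows up. Lemma 3.1 does not depend on how its point $y$ was found, so we may change the inner loop. We alternate proximal steps and projections. This amounts to smoothing the model by its Moreau envelope, a technique used on compact manifolds by Beck and Rosset (2023).

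**Assumption 4.1.** For every $z\notin\overline{\mathcal M}$, the points of $\overline{\mathcal M}$ nearest to $z$ belong to $\mathcal M$.

Every closed submanifold satisfies this assumption. So does the manifold of rank-$r$ matrices: by the Eckart–Young theorem, a best approximation of rank at most $r$ to a matrix of larger rank has rank exactly $r$.

In this section,
$$
\mu=L\lambda,\qquad\tau=\mu\epsilon^2/2,\qquad\sigma=\tau/(32\beta).
$$

**Algorithm 2.** Input: $x_0$ and $\eta=1/\mu$. For $t=0,1,\dots$:

1. Evaluate $\nabla f(x_t)$. If $\delta(x_t)\le\tau$, return $x_t$. Otherwise put $m=m_{x_t}$.
2. Start a *run* with $y_0=x_t$. For $j=0,1,\dots$:
   - (a) Compute $z_j=\operatorname{argmin}_z\{m(z)+\|z-y_j\|^2/(2\eta)\}$.
   - (b) If $m(y_j)-m(z_j)>\sigma/2$, abandon the run, halve $\eta$, and restart step 2.
   - (c) If $j\ge1$ and $\|z_j-z_{j-1}\|^2\le\eta^2\mu\tau/4$, go to step 3.
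   - (d) Let $y_{j+1}$ be a point of $\overline{\mathcal M}$ nearest to $z_j$.
3. If $y_j\in\mathcal M$, set $x_{t+1}=y_j$. Otherwise choose $x_{t+1}\in\mathcal M$ with $m(x_{t+1})\le m(y_j)+\sigma/2$.

The last choice is possible because $y_j\in\overline{\mathcal M}\cap\mathcal D$ and $m$ is continuous on $\mathcal D$. For matrices, one fills in the missing singular values with small positive numbers.

**Lemma 4.1.** *Suppose Assumption 4.1 holds. Then step 2 ends after finitely many operations, and*
$$
\delta_{x_t}(x_{t+1})\le\tau/4,\qquad m_{x_t}(x_{t+1})\le F(x_t)+\sigma.
$$

**Proof.** Within a run, let $E_j=m(z_j)+\|z_j-y_j\|^2/(2\eta)$. The projection gives $\|y_j-z_{j-1}\|\le\|y_{j-1}-z_{j-1}\|$. Strong convexity of the problem in (a) therefore yields
$$
E_j\le E_{j-1}-\frac{\|z_j-z_{j-1}\|^2}{2\eta},\qquad E_0\le F(x_t). \tag{4.1}
$$

If the run is not abandoned at index $j$, then $E_j\ge m(y_j)-\sigma/2\ge F^*-\sigma/2$. Each index $j\ge1$ that reaches (d) decreases $E_j$ by more than $\eta\mu\tau/8$. Hence the number of projections in a run is at most
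$$
1+\frac{8(F(x_t)-F^*+\sigma)}{\eta\mu\tau}. \tag{4.2}
$$

By (4.1), all $z_j$ lie in the compact set $\{m\le F(x_t)\}$. Choose $\varrho>0$ so that its closed $\varrho$-neighborhood lies in $\mathcal D$, and let $\Lambda$ bound the subgradients of $m$ there. Since
$$
W=(y_j-z_j)/\eta\in\partial m(z_j),
$$
we have $\|y_j-z_j\|\le\eta\Lambda$. No run is abandoned once
$$
\eta\le\min\{\varrho/\Lambda,\ \sigma/(2\Lambda^2)\}. \tag{4.3}
$$
Thus step 2 is finite.

Now let $j$ be the final index. Then
$$
m(x_{t+1})\le m(z_j)+\sigma\le F(x_t)+\sigma. \tag{4.4}
$$
By test (c), $W=(y_j-z_{j-1})/\eta+e$ with $\|e\|^2\le\mu\tau/4$. Also, for every $u$,
$$
m(u)\ge m(z_j)+\langle W,u-z_j\rangle+\tfrac\mu2\|u-z_j\|^2. \tag{4.5}
$$

Suppose $y_j\in\mathcal M$. Then $y_j-z_{j-1}$ is normal at $y_j$, so $\|\mathcal P_{y_j}W\|\le\|e\|$. For $u\in y_j+\mathcal T_{y_j}\mathcal M$, the normal component of $u-z_j$ is $\eta$ times that of $W$. Its contribution to (4.5) is nonnegative. Minimizing over the tangential component gives
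$$
m(u)\ge m(z_j)-\|e\|^2/(2\mu)\ge m(z_j)-\tau/8.
$$

Suppose instead that $y_j\notin\mathcal M$. Assumption 4.1 forces $y_j=z_{j-1}$. Then $W=e$, and the same lower bound holds for every $u$.

In both cases, (4.4) gives $\delta_{x_t}(x_{t+1})\le\sigma+\tau/8\le\tau/4$. ∎

**Theorem 4.1.** *Suppose Assumptions 2.2 and 4.1 hold and $\lambda\epsilon^2<2\nu$. Algorithm 2 stops after finitely many operations and returns an $\epsilon$-approximate Riemannian stationary point, using at most*
$$
2+\frac{64\beta\Delta}{L\lambda\epsilon^2}
$$
*gradient evaluations. If $\overline{\mathcal L}$ is a compact subset of $\mathcal D$, not necessarily contained in $\mathcal M$, then it uses $\mathcal O(\epsilon^{-4})$ projections and proximal steps, with a constant that involves no curvature bound.*

**Proof.** If $x_{t+1}$ is not returned, Lemmas 3.1 and 4.1 give $D_\phi(x_{t+1},x_t)>\tau/(16\beta)=2\sigma$. Therefore
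$$
F(x_{t+1})=m_{x_t}(x_{t+1})-D_\phi(x_{t+1},x_t)<F(x_t)-\sigma.
$$
The index $N$ of the returned point thus satisfies $N\le1+\Delta/\sigma$, which is the gradient bound.

For the second assertion, note that $x_t\in\mathcal L$ for $t<N$. Compactness of $\overline{\mathcal L}$ gives a constant $C$ with $m_{x_t}\ge Lh+g-C\omega$ for all such $t$. So the sets $\{m_{x_t}\le F(x_t)\}$ lie in one compact subset of $\mathcal D$. The constants $\varrho$ and $\Lambda$ in (4.3) can then be chosen independently of $t$ and $\epsilon$. The smallest value of $\eta$ used is therefore $\eta_{\min}=\Omega(\epsilon^2)$.

Abandoned runs use distinct dyadic values of $\eta$. By (4.2), together they contain $\mathcal O(\epsilon^{-4})$ projections. If the completed run of iteration $t$ contains $J_t$ projections, then (4.1) and (4.4) give
$$
(J_t-1)\,\eta_{\min}\mu\tau/8\le F(x_t)-F(x_{t+1})+\sigma.
$$
The right sides sum to at most $\Delta+N\sigma\le2\Delta+\sigma$. Hence $\sum_tJ_t=\mathcal O(\epsilon^{-4})$. Each run has one more proximal step than it has projections. ∎

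**Remark 4.1.** On the fixed-rank manifold, the output has rank exactly $r$ and satisfies Definition 2.1. We do not claim that rank-deficient limits of outputs are stationary with respect to the full tangent cone of the bounded-rank variety; see Levin et al. (2023) for this distinction.

## 5 Lower Complexity Bounds

We now show that the exponents in Theorem 3.2 are optimal. A *query to $f$* returns the value and all existing derivatives of $f$ at a point. A *query to $\mathcal M$* returns the same information about a defining map of $\mathcal M$. In our instances, a tangent space or a retraction can be computed from one such query. A global projection onto an unknown manifold is not a local query. Algorithms may be randomized and may perform unlimited computation, and the dimension may grow with $1/\epsilon$.

We first move the hard function $\bar f_T$ of Lemma A.2 to the sphere. For $R\ge1$ and $k\ge2$, put $T=\lceil R^k\rceil$ and $N=46T/R$, so that $N\ge46\sqrt T$. Let $U\in\mathbb R^{d\times T}$ have orthonormal columns. Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals one on $(-\infty,\frac32]$ and zero on $[2,\infty)$. Define
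$$
\psi(u)=\frac{\zeta(\|u\|)}{100\,T}\,\bar f_T(NU^\top u),\qquad u\in\mathbb R^d.
$$
Call $u$ *unfinished* if $|(NU^\top u)_T|<1$.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ such that, with $K=C_0R^{k-2}$, the following hold.*

1. *Everywhere, $|\psi|\le\frac18$, $\|\nabla\psi\|\le K$ and $\|\nabla^2\psi\|\le K$.*
2. *Every unfinished unit vector satisfies $\|(I-uu^\top)\nabla\psi(u)\|\ge1/(5R)$.*
3. *Let $d$ be sufficiently large and $U$ uniformly random. If an algorithm makes fewer than $T$ queries to $\psi$ and outputs a unit vector, that vector is unfinished with probability at least $\frac12$.*

**Proof.** Part 1 follows from Lemma A.2(1), the product rule, and $N^2/T\le2\cdot46^2R^{k-2}$.

For part 2, let $z=NU^\top u$, take $j$ from Lemma A.2(2), and let $U_j$ be the $j$th column of $U$. Then
$$
\begin{aligned}
|\langle U_j,(I-uu^\top)\nabla\psi(u)\rangle|
&=\frac N{100T}\Big|\partial_j\bar f_T(z)-\frac{z_j}N\langle U^\top u,\nabla\bar f_T(z)\rangle\Big|\\
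&\ge\frac N{100T}\Big(1-\frac{23\sqrt T}N\Big)\ge\frac1{5R}.
\end{aligned}
$$

For part 3, queries with $\|u\|\ge2$ carry no information. Any other query is answered by one query to $\bar f_T(U^\top\cdot)$ at a point of norm at most $2N$. Treat the output as one more query and apply Lemma A.2(3). ∎

The main construction adds a variable that forces every approximate stationary point to lie at distance about $R$ from the origin. At that distance, the normal component of $\nabla f$ can have size $R^{p-1}$. Curvature converts it into a second derivative of the same size along the manifold, one power of $R$ larger than $\nabla^2h_p$.

**Theorem 5.1.** *Fix $p\ge2$ and $a\in[0,p-2]$, and let $R_\epsilon=\epsilon^{-1/(p-1-a)}$. Consider instances with $g=0$ that satisfy Assumptions 2.1 and 3.1, with $L,G,\kappa,\Delta,\|x_0\|$ bounded by a suitable constant depending only on $p$. For small $\epsilon$, an algorithm that attains (3.8) with probability greater than $\frac12$ on every instance needs, in the worst case:*

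- *(A) $\Omega(\epsilon^{-2}+R_\epsilon^p)$ queries to $f$, even if the smoothness is two-sided and $\mathcal M$ is a known sphere or cylinder;*
- *(B) $\Omega(\epsilon^{-2}+R_\epsilon^{p+1})$ queries to $\mathcal M$, even if the smoothness is two-sided and $f$ is known;*
- *(C) $\Omega(\epsilon^{-2}+R_\epsilon^{p+1})$ queries to $f$ if only $Lh-f$ is required to be convex, even if $\mathcal M$ is a known sphere or cylinder.*

*The same bounds hold for the criterion $\|\operatorname{grad}f(x)\|\le\epsilon\,\omega(x)^{p-2-a}$.*

**Proof.** Hidden constants depend only on $p$.

*Step 1: the instances.* Choose $k$, a compact manifold $\mathcal S$ and a function $Y$ on its ambient space as follows:
$$
\begin{array}{llll}
\text{(A)}&k=p,&\mathcal S=\{\|u\|=1\},&Y=\psi(u);\\[2pt]
\text{(B)}&k=p+1,&\mathcal S=\{(u,y):\|u\|=1,\ y=\psi(u)/K\},&Y=Ky;\\[2pt]
\text{(C)}&k=p+1,&\mathcal S=\{\|u\|=1\},&Y=\psi(u)-12K\big(\sqrt{1+\|u\|^2}-\sqrt2\big).
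\end{array}
$$
In each case $Y=\psi(u)$ on $\mathcal S$, and everywhere $\|\nabla Y\|\le13K$ and $|Y|\lesssim K\omega$. In case (C), $Y$ is concave. Indeed, the Hessian of $\sqrt{1+\|u\|^2}$ is at least $5^{-3/2}I\succeq I/12$ for $\|u\|\le2$, and $\psi$ vanishes elsewhere.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le4$ that equals zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Let $\mathcal M=\mathcal S\times\mathbb R$, denote the last coordinate by $s$, and set
$$
f(x)=\chi(\|x\|/R)\,Y+\tfrac1p\,|s/R-2|^p.
$$
Let $x_0$ be the point of $\mathcal M$ with $u=e_1$ and $s=0$. Then $\|x_0\|\le2$ and $\Delta\le2^p/p+\frac14$.

*Step 2: the assumptions.* Write $\nabla^2f=\chi(\|x\|/R)\nabla^2Y+E$. The terms of $E$ that contain derivatives of $\chi$ are supported in $R/2\le\|x\|\le R$, where their norm is $\lesssim K/R\lesssim R^{p-2}$. The remaining term has norm $(p-1)R^{-2}|s/R-2|^{p-2}$. Hence $\|E\|\lesssim\omega^{p-2}$.

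In case (A), $\|\chi\nabla^2Y\|\lesssim\omega^{p-2}$, since $\chi$ vanishes for $\|x\|\le R/2$. This term is zero in case (B) and negative semidefinite in case (C). So $f$ is $L$-smooth relative to $h_p$ for a constant $L$, and the smoothness is two-sided in (A) and (B). Moreover,
$$
\|\nabla f(x)\|\lesssim K\mathbf 1_{\{\|x\|\ge R/2\}}+\omega(x)^{p-1}\lesssim\omega(x)^{p-1}.
$$

For the retraction, set $u^+=(u+\xi_u)/\|u+\xi_u\|$ and $s^+=s+\xi_s$, and in case (B) set $y^+=\psi(u^+)/K$. We have $\|u^+-u-\xi_u\|\le\frac12\|\xi\|^2$ and $\|u^+-u\|\le\|\xi\|$. In case (B), Lemma 5.1(1) then gives $|y^+-y-\xi_y|\le\|\xi\|^2$. Thus (2.1) holds with $\kappa=2$.

*Step 3: unfinished points are not stationary.* Let $x\in\mathcal M$ have an unfinished component $u$, and put $t=s/R-2$. Note that $1+\omega(x)/R\le7\max\{1,|t|\}$.

If $|t|\ge1$, we use the $s$-direction, which is tangent. Since $|Y|\le\frac18$ on $\mathcal M$,
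$$
\|\operatorname{grad}f(x)\|\ge|\partial_sf(x)|\ge\frac{|t|^{p-1}-\frac12}R\ge\frac{|t|^{p-1}}{2R}.
$$

If $|t|<1$, then $\chi(\|\cdot\|/R)=1$ near $x$. A unit tangent vector of the sphere lifts to a tangent vector of $\mathcal S$ of norm at most $\sqrt2$. Lemma 5.1(2) therefore gives $\|\operatorname{grad}f(x)\|\ge1/(8R)$.

In both cases,
$$
\|\operatorname{grad}f(x)\|\gtrsim R^{-1}\big(1+\omega(x)/R\big)^{p-1}\ge R^{-(p-1-a)}\omega(x)^{p-2-a}.
$$
Take $R=cR_\epsilon$ with $c>0$ sufficiently small. Then $x$ violates the gradient criterion and (3.9), and hence also (3.8).

*Step 4: counting queries.* In (A) and (C), each query to $f$ is answered by one query to $\psi$. In (B), $f$ does not depend on $U$, and each query to the defining map $(\|u\|^2-1,\ y-\psi(u)/K)$ is answered by one query to $\psi$. Revealing $x_0$ costs at most one more query.

By Lemma 5.1(3), an algorithm making at most $T-2$ queries fails with probability at least $\frac12$ for random $U$. It therefore does so for some fixed $U$. Since $T\ge R^k$, this gives the terms involving $R_\epsilon$.

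For the terms $\epsilon^{-2}$, use the same pairs $(\mathcal S,Y)$ with $k=2$ and $R=c/\epsilon$, and take $\mathcal M=\mathcal S$ and $f=Y$. Now $K=C_0$, so the first two derivatives of $f$ are bounded by absolute constants, and $\omega\le3$ on $\mathcal M$. Unfinished points satisfy $\|\operatorname{grad}f\|\ge1/(8R)$. The same counting gives $\Omega(R^2)$ queries. ∎

**Remark 5.1.** All these instances have complete manifolds and compact sublevel sets, so they satisfy the hypotheses of He et al. (2025). There is no conflict with their theorem, because the instances vary with $\epsilon$. Part (C) with $a=0$ and $2\le p<3$ shows that no algorithm admits an $\mathcal O(\epsilon^{-2})$ gradient bound that is uniform over this class. In particular, convexity of $Lh+f$ cannot be removed from Theorem 3.1(1) or Theorem 4.1.

## 6 Conclusions

Under two-sided smoothness relative to a balanced reference function, $\mathcal O(\beta\Delta/(L\lambda\epsilon^2))$ gradient evaluations suffice on every closed submanifold and on the fixed-rank manifold. Compactness, curvature bounds and Lipschitz continuity of the regularizer are unnecessary for this count. For power reference functions and a uniform retraction bound, we also obtained matching upper and lower bounds on the number of local manifold operations.

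Two questions remain open. We do not know whether the balance condition can be removed, and our assumptions exclude the Shannon entropy. We also have no lower bound matching the $\mathcal O(\epsilon^{-4})$ projections in Theorem 4.1.

## Appendix

The proofs use the following published results.

**Lemma A.1 (Nesterov, 2004, Theorems 4.1.5 and 4.1.6).** *Let $h$ be standard self-concordant: a closed convex $C^3$ function with open domain $\mathcal D$ such that $|\mathrm D^3h(y)[u,u,u]|\le2\langle\nabla^2h(y)u,u\rangle^{3/2}$. For $y\in\mathcal D$, put $q(t)=\langle\nabla^2h(y+tu)u,u\rangle$ and $\rho=\sqrt{q(0)}$.*

1. *If $y+tu\in\mathcal D$, then $q(t)\ge\rho^2/(1+|t|\rho)^2$.*
2. *If $|t|\rho<1$, then $y+tu\in\mathcal D$ and $q(t)\le\rho^2/(1-|t|\rho)^2$.*

**Lemma A.2 (Carmon et al., 2020, Lemmas 1–4).** *Let $\Psi(t)=0$ for $t\le\frac12$ and $\Psi(t)=\exp(1-(2t-1)^{-2})$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}\,ds$. For $z\in\mathbb R^T$, define*
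$$
\bar f_T(z)=-\Psi(1)\Phi(z_1)+\sum_{i=2}^T\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].
$$

1. *We have $\|\nabla\bar f_T\|\le23\sqrt T$, and $\|\nabla^2\bar f_T\|$ is bounded by an absolute constant. Also $0\le\Psi<e$ and $0<\Phi<\sqrt{2\pi e}$, so that $|\bar f_T|\le12T$.*
2. *If $|z_T|<1$, there is an index $j$ with $|z_j|<1$ and $|\partial_j\bar f_T(z)|>1$.*
3. *Let $B\ge\sqrt T$, let $d$ be sufficiently large in terms of $B$ and $T$, and let $U\in\mathbb R^{d\times T}$ be uniformly distributed among matrices with orthonormal columns. Suppose a randomized algorithm queries $\bar f_T(U^\top\cdot)$ and all its derivatives at $T$ adaptively chosen points of norm at most $B$. With probability at least $\frac12$, each of these points $x$ satisfies $|(U^\top x)_T|<\frac12$.*

## References

- H. H. Bauschke, J. Bolte and M. Teboulle (2017). A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* 42.
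- A. Beck and I. Rosset (2023). A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. *SIAM J. Optim.* 33.
- J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd (2018). First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- S. Chen, S. Ma, A. M.-C. So and T. Zhang (2020). Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.* 30.
- C. He, J. Li, B. Jiang, S. Ma and S. Zhang (2025). On relatively smooth optimization over Riemannian manifolds. arXiv:2508.03048. Cited as He et al. (2025).
- H. He, R. Liu, Y. Qian and S. Pan (2025). An inexact variable metric proximal linearization method for composite optimization on manifolds. arXiv:2508.12003.
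- W. Huang and K. Wei (2022). Riemannian proximal gradient methods. *Math. Program.* 194.
- G. Lan (2016). Gradient sliding for composite optimization. *Math. Program.* 159.
- E. Levin, J. Kileel and N. Boumal (2023). Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.* 199.
- Y. Li, L. Balzano, D. Needell and H. Lyu (2023). Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization. arXiv:2312.10330.
- H. Lu, R. M. Freund and Y. Nesterov (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- J. Qiu, Z. Zeng, L. Mei and J. Zhang (2026). A new kernel regularity condition for distributed mirror descent: broader coverage and simpler analysis. arXiv:2603.12838.
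- W. Si, Z. Deng and W. Huang (2026). A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301.
- H. Tuy (1987). Convex programs with an additional reverse convex constraint. *J. Optim. Theory Appl.* 52.
- J. Zhang (2024). Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.
- N. Zhang (2026). An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence. arXiv:2608.16355.
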